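\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\crit}{\mathrm{Crt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\var}{Var}

\title{Landscape $k$-complexity of stationary Gaussian fields:\\
a universal lower bound and a fourth moment criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, as $d\to\infty$, the mean number of critical points with index $k$ of a centered stationary Gaussian field on $\R^d$ with unit variance, $C^2$ paths and non-degenerate gradient. No isotropy is assumed. Once a unit of length is fixed by the second and fourth spectral moments, the complexity of the isotropic model is an asymptotic lower bound for all such fields, uniformly in $0\le k\le d$. The bound is attained at all indices if and only if the fourth moment of the normalized Hessian tends to that of the semicircle law. Equality for the local minima alone, or for one index $k\sim\alpha d$ with $0<\alpha<1$, already forces this condition. It holds as soon as the ratio $\lambda_4/\lambda_2^2$ of the spectral moments along a line is $o(d)$, uniformly in the direction. Under this condition the local minima account for a fraction $e^{-d+o(d)}$ of the mean number of critical points, and their complexity below any level is given by a variational formula.

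\medskip\noindent
\emph{Keywords:} Complexity, Critical points, Gaussian fields, High dimension, Universality.
\end{abstract}

\section{Introduction}

This paper concerns the mean number $\E(\crit^k(T_d))$ of critical points with index $k$ of a stationary Gaussian field on Borel sets $T_d\subset\R^d$ such that
\begin{equation}\label{volume}
\frac1d\log\frac{|T_d|}{\kappa_d}\longrightarrow V\in\R\qquad(d\to\infty),
\end{equation}
$\kappa_d$ being the volume of the unit ball. For an isotropic covariance valid in all dimensions, with spectral moments $\lambda_2$ and $\lambda_4$, Aza\"{\i}s and Delmas \cite{AD} proved that, for fixed $k$,
\[
\frac1d\log\E(\crit^k(T_d))\longrightarrow V-\log R-1,\qquad R=\sqrt{3\lambda_2/\lambda_4}.
\]
Their critical radius is thus $eR$. When $k$ is proportional to $d$, the constant $1$ becomes $\cos^2\psi(k/d)$, as found by Bray and Dean \cite{BD}. Here $\psi(\alpha)\in[0,\pi]$ is defined by
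\[
\psi-\sin\psi\cos\psi=\pi\alpha ,
\]
so that $-2\cos\psi(\alpha)$ is the $\alpha$-quantile of the semicircle law on $[-2,2]$.

We determine what remains of this law without isotropy. Let $X$ be any centered stationary Gaussian field on $\R^d$ with unit variance and $C^2$ paths, such that $\Lambda:=\var(X'(0))$ is invertible, and let $H:=X''(0)$. There is a unique positive definite matrix $Q$ with $\E(HQH)=Q^{-1}$. We set
\begin{equation}\label{Reps}
R(X):=\sqrt d\,(\det\Lambda)^{1/(2d)}(\det Q)^{1/d},\qquad
\eps(X):=\frac1d\,\E\tr\big((QH)^4\big)-2\in(0,1].
\end{equation}
The number $2$ is the fourth moment of the semicircle law. We prove that for every sequence $X_d$ of such fields, uniformly in $0\le k\le d$,
\begin{equation}\label{intro}
\frac1d\log\E(\crit^k(T_d))\ \ge\ V-\log R(X_d)-\cos^2\psi(k/d)-o(1).
\end{equation}
Thus, for a given $R$ and to exponential order, isotropic fields have the fewest critical points of each index. Moreover \eqref{intro} is an equality for all $k$ if and only if $\eps(X_d)\to0$. In that case the whole index profile, and in particular the factor $e$ in the critical radius, does not depend on the covariance. The condition is weak: it holds whenever $\lambda_4/\lambda_2^2=o(d)$ along lines, uniformly in the direction. It fails for a sum of $d$ independent functions of one coordinate each.

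The computations of \cite{AD,BD}, like those of \cite{F,ABC,AZ}, reduce the problem to the GOE, and this requires invariance by rotations. Outside that setting the closest work is that of Ben Arous, Bourgade and McKenna \cite{BBM}, who confirm predictions of Fyodorov and Le Doussal \cite{FLD}. They use the matrix Dyson equation to count all critical points and local minima when the Hessian is, given a bounded number of Gaussian variables, a deformed GOE or block GOE matrix. See \cite{CLS} for another non-invariant model. Here the covariance of the Hessian is that of an arbitrary stationary field, every index is treated, and the condition for equality is necessary as well as sufficient.

Our tool is a differential identity for complex powers of the determinant (Lemma \ref{identity}). It comes from the symmetry of the covariance of $H$ that also underlies the formula for the mean Euler characteristic \cite[Chapter 11]{AT}. Several ideas are borrowed. The normalization by $Q$ is the position of Lewis \cite{Lewis} for a subspace of $L^4$. The interpolation with a remainder of constant sign is modelled on Guerra's sum rules \cite{Guerra}. The control of this remainder at a maximum point follows Mourrat's Hamilton--Jacobi method \cite{Mourrat}. The parameter $\eps$ is the contribution of a crossing pairing, in the spirit of intrinsic freeness \cite{BBvH}.

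Theorem \ref{main} is the main result. Theorem \ref{level} adds the dependence on the level for local minima. All statements are about mean numbers, and the dependence on the level for $k\ge1$ is not treated.

\section{Assumptions, notations and background}

A field $X$ on $\R^d$ is called \emph{admissible} if it is centered, stationary and Gaussian, with unit variance and $C^2$ paths, and if $\Lambda=\var(X'(0))$ is invertible. Its spectral measure $\varrho$ is then a probability measure with finite fourth moments.

We write $M\succ0$ and $M\succeq0$ for positive definite and semidefinite matrices, $\|M\|$ for the Hilbert--Schmidt norm, and $\ind M$ for the number of negative eigenvalues. For symmetric $M$ we set
\[
D_k(M):=|\det M|\,\one_{\{\ind M=k\}},\qquad F_k(M):=(-1)^k\det M\;\one_{\{\ind M\le k\}},
\]
so that $D_k=F_k+F_{k-1}$, with $F_{-1}=0$. Let $\crit^k_{u\downarrow}(T)$ be the number of $t\in T$ with $X'(t)=0$, $\ind X''(t)=k$ and $X(t)<u$. The case $u=+\infty$ is $\crit^k(T)$.

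By stationarity, $X'(0)$ is independent of $(X(0),H)$, and
\[
\E(X(0)H)=-\Lambda=-\int\omega\omega^{\top}d\varrho,\qquad \E(H_{pq}H_{rs})=\int\omega_p\omega_q\omega_r\omega_s\,d\varrho .
\]
The Kac--Rice formula holds for every $C^1$ Gaussian field with non-degenerate marginals \cite[Theorem 2.2 and Section 7]{AAL}. Applied to $X'$ it gives the following.

\begin{proposition}\label{KR}
For an admissible field, a Borel set $T$ and $u\in(-\infty,+\infty]$,
\[
\E(\crit^k_{u\downarrow}(T))=\frac{|T|}{\sqrt{\det(2\pi\Lambda)}}\;\E\big(D_k(H)\one_{\{X(0)<u\}}\big).
\]
\end{proposition}

For symmetric $M$ define
\[
S(M):=\int\langle\omega,M\omega\rangle\,\omega\omega^{\top}d\varrho=\E\big(\tr(MH)\,H\big)=\E(HMH).
\]
The function $\log\det Q-\frac12\tr(QS(Q))$ is strictly concave on $\{Q\succ0\}$. It tends to $-\infty$ at the boundary and at infinity, because $\tr(QS(Q))\ge(\tr Q\Lambda)^2$. Hence it has a unique critical point, which is the solution of $S(Q)=Q^{-1}$ used in \eqref{Reps}. The field $t\mapsto X(Q^{1/2}t)$ has Hessian $Q^{1/2}HQ^{1/2}$, has the same $\eps$, and satisfies $S(I)=I$. We say that it is in \emph{normal position}. With $m_k:=\E D_k(Q^{1/2}HQ^{1/2})$, Proposition \ref{KR}, \eqref{volume} and Stirling's formula give
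\begin{equation}\label{reduction}
\frac1d\log\E(\crit^k(T_d))=V-\log R(X)+\frac12+\frac1d\log m_k+o(1),
\end{equation}
where $o(1)$ depends only on the sets $T_d$. \emph{In the lemmas, in Proposition \ref{HL} and in all proofs, the field is admissible and in normal position.}

By Carath\'eodory's theorem, $\int\omega^{\otimes4}d\varrho=\sum_{j=1}^m a_j^{\otimes4}$ for finitely many vectors $a_j$. So $H$ has the law of $h(\xi)$, where $\xi$ is standard Gaussian in $\R^m$ and
\[
h(x):=\sum_jx_jA_j,\qquad A_j:=a_ja_j^{\top}.
\]
The adjoint of $h$ is $h^*(M)=(\tr A_jM)_j$, and $S=hh^*$. With $\be:=h^*(I)$ we have
\[
\sum_jA_j^2=I,\qquad h(\be)=I,\qquad |\be|^2=d,\qquad \tr h(x)=\be\cdot x .
\]
Moreover $|h^*(M)|^2\le\sum_j|a_j|^2|Ma_j|^2=\|M\|^2$, so $h$ and $h^*$ are contractions. Wick's formula gives $\E\tr H^4=2d+\sum_{j,l}\langle a_j,a_l\rangle^4$. The eigenvalues $\tau_j$ of the matrix $h^*h=(\langle a_j,a_l\rangle^2)_{j,l}$ therefore satisfy
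\begin{equation}\label{tau}
0\le\tau_j\le1,\qquad\sum_j\tau_j=d,\qquad\sum_j\tau_j^2=\iint\langle\omega,\omega'\rangle^4\,d\varrho\,d\varrho=\eps d .
\end{equation}
Twice below we rotate $\R^m$ so as to diagonalize $h^*h$. In these \emph{diagonal coordinates} the $A_j$ need not have rank one, but $\tr(A_jA_l)=\tau_j\delta_{jl}$ and still $\sum_jA_j^2=I$. Coordinates with $\tau_j=0$ are then omitted.

\begin{lemma}\label{criterion}
We have $\eps\le\rho_4/d$, where $\rho_4:=\sup_{v\ne0}\var(\partial_v^2X(0))/\var(\partial_vX(0))^2$. The number $\rho_4$ is invariant under linear changes of the parameter.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{criterion}]
The invariance is clear. Integrating first in $\omega$ in \eqref{tau}, we get $\eps d\le\rho_4\int\langle\omega',\Lambda\omega'\rangle^2d\varrho=\rho_4|h^*(\Lambda)|^2$. Jensen's inequality gives $\|\Lambda\|^4\le|h^*(\Lambda)|^2\le\|\Lambda\|^2$, hence $|h^*(\Lambda)|\le1$.
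\end{proof}

\begin{lemma}\label{convex}
Let $M$ be symmetric, $s\ge0$ and $0\le k\le d$.
\begin{itemize}
\item[a.] The function $x\mapsto F_k(M+h(x))$ is convex in each coordinate, and
\begin{equation}\label{sandwich}
0\le\E F_k(M+\sqrt s\,H)-F_k(M)\le\E D_k(M+\sqrt s\,H).
\end{equation}
\item[b.] The function $\hat m(\mu):=e^{d\mu^2/2}\,\E D_k(\mu I+H)$ satisfies $|\hat m'|\le2d\,\hat m$ on $[-1,1]$. In particular $\hat m(\mu)\le e^{2d|\mu|}m_k$ on this interval.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{convex}]
a. Since $A_j\succeq0$ has rank one, the determinant is affine in $x_j$. If it is constant, so is $F_k$. Otherwise it has a single zero. By interlacing and the change of sign, the index equals some $l+1$ to the left of this zero and $l$ to its right. If $l\ne k$, then $F_k$ is affine in $x_j$. If $l=k$, it is the positive part of an affine function. Jensen's inequality, applied to one coordinate after another, gives the first inequality in \eqref{sandwich}. The same inequality for $F_{k-1}$, together with $F_k+F_{k-1}=D_k\ge0$, gives the second.

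b. We may assume $m_k>0$. Shifting $\xi$ by $\mu\be$ shows that $\hat m(\mu)=\E(D_k(H)e^{\mu\tr H})$, so $\log\hat m$ is convex. By a., $s\mapsto\E D_k(I+\sqrt sH)$ is non-decreasing. Hence $\mu^{-d}e^{-d\mu^2/2}\hat m(\mu)=\E D_k(I+H/\mu)$ is non-increasing for $\mu>0$, which gives $(\log\hat m)'(1)\le2d$. In the same way $(\log\hat m)'(-1)\ge-2d$.
\end{proof}

\section{Logarithmic asymptotics}

We first count all critical points together, with a weight that is exponential in the index. For a symmetric matrix $A$ and $\vt\in(0,\pi)$ let
\[
Z_\vt(A):=\sum_{k=0}^de^{-\pi k\cot\vt}\,\E D_k(A+H),\qquad Z_0(A):=\E D_0(A+H).
\]
For real $\nu$, symmetric $M$ and $B\succ0$, with arguments taken in $(0,\pi)$, let
\begin{gather*}
\ell_\vt(\nu):=\log|\nu+e^{i\vt}|-\cot\vt\,\arg(\nu+e^{i\vt}),\\
L_\vt(M,B):=\log\det B+\tr\ell_\vt(B^{-1/2}MB^{-1/2}).
\end{gather*}
As $\vt\to0$, $L_\vt(M,B)$ tends to $L_0(M,B):=\log\det(M+B)-\tr(B(M+B)^{-1})$ if $M+B\succ0$, and to $L_0(M,B):=-\infty$ otherwise. Finally let $\mathcal K:=\{n\in\R^m:h(n)\succ0\}$ and, for $x\in\R^m$ and $n\in\mathcal K$,
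\[
f(x,n):=L_\vt(A+h(x),h(n)),\qquad\Phi_\vt(A):=\sup_{n\in\mathcal K}\Big\{f(0,n)-\frac{|n|^2}2\Big\}.
\]

\begin{lemma}\label{identity}
Let $\vt\in(0,\pi)$, $M=A+h(x)$, $B=h(n)$ and $Y:=(MB^{-1}M+2\cos\vt\,M+B)^{-1}$. Then $0\prec Y\preceq B^{-1}/\sin^2\vt$, $\nabla_nf=h^*(Y)$, $\|\nabla_n^2f\|_{\rm op}\le\|B^{-1}\|^2_{\rm op}/\sin^3\vt$, and
\begin{equation}\label{key}
\Delta_xf+|\nabla_xf|^2=|\nabla_nf|^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{identity}]
The first claim follows from
\[
Y^{-1}=(M+\cos\vt\,B)B^{-1}(M+\cos\vt\,B)+\sin^2\vt\,B .
\]
Put $c:=\cot\vt$ and $G:=(M+e^{i\vt}B)^{-1}$. Then $\|G\|_{\rm op}\le\|B^{-1}\|_{\rm op}/\sin\vt$ and $\operatorname{Im}G=-\sin\vt\,GB\bar G=-\sin\vt\,Y$. For a continuous branch of the logarithm,
\[
f=\operatorname{Re}\big[(1+ic)\log\det(M+e^{i\vt}B)\big],\qquad\text{and}\qquad(1+ic)e^{i\vt}=i/\sin\vt .
\]
Write $h^*(G)=p+iq$ with $p,q\in\R^m$. Differentiating once gives $\nabla_xf=p-cq$ and $\nabla_nf=-q/\sin\vt=h^*(Y)$. Differentiating twice in $n$ gives $|\nabla^2_nf(v,v)|\le|\tr(Gh(v)Gh(v))|/\sin\vt$, hence the stated bound. Since $A_j$ has rank one, $\tr(GA_jGA_j)=(p_j+iq_j)^2$. Therefore $\Delta_xf=-|p|^2+|q|^2+2c\,p\cdot q$. Adding $|p-cq|^2$ leaves $(1+c^2)|q|^2=|\nabla_nf|^2$.
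\end{proof}

\begin{proposition}\label{HL}
For every $d$, every symmetric $A$ and every $\vt\in(0,\pi)$,
\[
0\le\log Z_\vt(A)-\Phi_\vt(A)\le3d\,\eps^{1/9}/\sin^4\vt .
\]
If $A\succeq0$, then also $0\le\log Z_0(A)-\Phi_0(A)\le4d\,\eps^{1/27}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{HL}]
Let $U(t,n):=\log\E\,e^{f(\sqrt t\xi,n)}$, and let $\langle\cdot\rangle$ be the expectation reweighted by $e^{f(\sqrt t\xi,n)}$. The derivatives of $f$ are bounded, locally uniformly in $n$, and $e^f$ grows polynomially. So we may differentiate under the expectation. By the heat equation and \eqref{key},
\begin{equation}\label{dU}
\partial_tU=\tfrac12\langle|\nabla_nf|^2\rangle,\qquad\nabla_nU=\langle\nabla_nf\rangle,\qquad\nabla_n^2U=\Sigma+\langle\nabla_n^2f\rangle,
\end{equation}
where $\Sigma$ is the covariance matrix of $\nabla_nf$ under $\langle\cdot\rangle$.

a) Lower bound. For $n\in\mathcal K$, \eqref{dU} gives
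\begin{equation}\label{sumrule}
\frac{d}{dt}U(t,(1-t)n)=\frac12\big\langle|\nabla_nf-n|^2\big\rangle-\frac{|n|^2}2 .
\end{equation}
As $t\to1$, $e^{f(\sqrt t\xi,(1-t)n)}$ tends to $|\det(A+H)|\,e^{-\pi\cot\vt\,\ind(A+H)}$ by Sylvester's law of inertia. Hence $U(t,(1-t)n)\to\log Z_\vt(A)$. Since $U(0,n)=f(0,n)$, integrating \eqref{sumrule} proves the lower bound. Letting $\vt\to0$ proves it for $\vt=0$.

b) Upper bound. Put $s:=\sin\vt$, $\eta:=\eps^{1/9}\le1$, $\delta:=1+\eta-t$ and, for $0\le t\le1$,
\[
\Psi(t):=\max_{h(n)\succeq0}\Big\{U(t,n+\eta\be)-\frac{|n|^2}{2\delta}\Big\}.
\]
Since $U$ grows at most logarithmically in $n$, the maximizers stay in a compact set and $\Psi$ is Lipschitz. Let $n$ be a maximizer and $p:=\nabla_nU=h^*\langle Y\rangle$. As $h(p)=S(\langle Y\rangle)\succ0$, the point $\delta p$ is allowed in the maximum. Optimality in the direction $\delta p-n$ reads $(p-n/\delta)\cdot(\delta p-n)\le0$. Thus $n=\delta p$, which is an interior point. By the envelope theorem and \eqref{dU}, for almost every $t$,
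\[
\Psi'(t)=\partial_tU-\tfrac12|p|^2=\tfrac12\tr\Sigma .
\]
At an interior maximum $\nabla_n^2U\preceq\delta^{-1}I$. So \eqref{dU} and Lemma \ref{identity} give $\Sigma\preceq2s^{-3}\eta^{-2}I$. In diagonal coordinates, Bessel's inequality gives $\sum_j\Sigma_{jj}/\tau_j\le\langle\|Y\|^2\rangle\le d\,s^{-4}\eta^{-2}$. By H\"older's inequality and \eqref{tau},
\[
\tr\Sigma\le\Big(\sum_j\Sigma_{jj}/\tau_j\Big)^{2/3}\Big(\sum_j\tau_j^2\Sigma_{jj}\Big)^{1/3}\le\frac{2d\,\eps^{1/3}}{s^4\eta^2}=\frac{2d\eta}{s^4}.
\]
Hence $\Psi(1)\le\Psi(0)+d\eta/s^4$.

It remains to compare the two ends. Since $\be\cdot\nabla_nf=\tr Y>0$, we have $\Psi(1)\ge U(1,\eta\be)\ge\log Z_\vt(A)$. At $t=0$, write $n+\eta\be=(1+\eta)n'$ with $n'\in\mathcal K$. By convexity $|n'|^2\le|n|^2/(1+\eta)+\eta d$. Since $\tr(YB)\le d/s^2$, we have $f(0,(1+\eta)n')\le f(0,n')+\eta d/s^2$. So $\Psi(0)\le\Phi_\vt(A)+2\eta d/s^2$, which proves the upper bound.

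c) Upper bound for $\vt=0$. Let $\vt\le\pi/2$ and $\nu\ge0$. An angle in $(0,\pi)$ exceeds its sine, so $\arg(\nu+e^{i\vt})\ge s/(1+\nu)$. Hence
\[
\ell_\vt(\nu)\le\log(1+\nu)-\frac{\cos\vt}{1+\nu}\le\log(1+\nu)-\frac1{1+\nu}+s^2 .
\]
For $A\succeq0$ this gives $\Phi_\vt(A)\le\Phi_0(A)+ds^2$. As $Z_0\le Z_\vt$, it suffices to choose $s^2=\eps^{1/27}$.
\end{proof}

Since $|n|\ge\|h(n)\|$, with equality when $n$ is a multiple of $\be$, the supremum defining $\Phi_\vt(aI)$ can be restricted to these multiples. In particular, for $\vt\in(0,\pi)$ and $a\ge0$,
\begin{equation}\label{scalar}
\frac{\Phi_\vt(0)}d=-\frac12-\vt\cot\vt,\qquad
\frac{\Phi_0(aI)}d=\begin{cases}-\frac32+2a-\frac{a^2}2&\text{if }a\le1,\\ \log a&\text{if }a\ge1.\end{cases}
\end{equation}
We shall also use that, for $0<\alpha<1$,
\begin{equation}\label{legendre}
\min_{0<\vt<\pi}(\pi\alpha-\vt)\cot\vt=-\cos^2\psi(\alpha),\quad\text{attained at }\vt=\psi(\alpha).
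\end{equation}
Indeed the derivative with respect to $\cot\vt$ is $\pi\alpha-\vt+\sin\vt\cos\vt$, which increases with $\cot\vt$.

\subsection{Main result}

For each $d$ let $X_d$ be an admissible field on $\R^d$, and let $T_d$ satisfy \eqref{volume}. No relation between different dimensions is required. Define the excess complexity $\Delta_{d,k}$ by
\[
\frac1d\log\E(\crit^k(T_d))=V-\log R(X_d)-\cos^2\psi(k/d)+\Delta_{d,k},\qquad0\le k\le d .
\]

\begin{theorem}\label{main}
Under these assumptions,
\[
\liminf_{d\to\infty}\ \min_{0\le k\le d}\Delta_{d,k}\ \ge\ 0 .
\]
Moreover the following are equivalent.
\begin{itemize}
\item[(i)] $\eps(X_d)\to0$.
\item[(ii)] $\max_{0\le k\le d}|\Delta_{d,k}|\to0$.
\item[(iii)] $\Delta_{d,0}\to0$.
\item[(iv)] $\Delta_{d,k_d}\to0$ for some sequence $k_d$ such that $k_d/d$ has a limit in $(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
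By \eqref{reduction}, $\Delta_{d,k}=\frac1d\log m_k+\frac12+\cos^2\psi(k/d)+o(1)$. Fix $\alpha_0\in(0,1/2)$. We prove the lower bound in two cases, and then the equivalences.

\medskip\noindent
\emph{First case: $k<\alpha_0d$ or $k>(1-\alpha_0)d$.} We show that, for every $k$,
\begin{equation}\label{edge}
m_k\ge\frac{e^{-3d/2}}{15\,d}.
\end{equation}
In the present case this gives $\Delta_{d,k}\ge-\sin^2\psi(\alpha_0)-o(1)$, which suffices since $\alpha_0$ is arbitrary.

As $m_d=m_0$, we may take $k<d$. Let $\varphi$ be the standard Gaussian density on $\R^m$. For complex $\mu$ let $\varphi_\mu(x):=\varphi(x)e^{\mu\be\cdot x-d\mu^2/2}$. The function $g(\mu):=\int(F_k\circ h)\,\varphi_\mu$ is entire, and equals $\E F_k(\mu I+H)$ for real $\mu$. We have $\Delta\varphi_\mu=-\operatorname{div}((x-\mu\be)\varphi_\mu)$, and $F_k\circ h$ is positively homogeneous of degree $d$. Hence, in the sense of tempered distributions,
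\[
\int\varphi_\mu\,\Delta(F_k\circ h)=d\,g(\mu)-\mu g'(\mu).
\]
The same formula holds with $D_k$ in place of $F_k$. By Lemma \ref{convex}a, $0\le\Delta(F_k\circ h)\le\Delta(D_k\circ h)$ as measures. If $|\mu|=1$ and $a=\operatorname{Re}\mu$, then $|\varphi_\mu|=e^{d(1-a^2)/2}\varphi_a$. So Lemma \ref{convex}b gives
\begin{align*}
|d\,g(\mu)-\mu g'(\mu)|&\le e^{d(1/2-a^2)}\big(d(1+a^2)\hat m(a)-a\hat m'(a)\big)\\
&\le4d\,m_k\,e^{d(1/2-a^2+2|a|)}\le4d\,m_k\,e^{3d/2}.
\end{align*}
Integrating the derivative of $\mu^{-d}g(\mu)$ along the upper unit half circle, we obtain
\[
|g(1)-(-1)^dg(-1)|\le4\pi d\,m_ke^{3d/2}.
\]
On the other hand $F_k(I)=(-1)^k$ and $F_k(-I)=0$. By \eqref{sandwich} and Lemma \ref{convex}b, both $|g(1)-(-1)^k|$ and $|g(-1)|$ are at most $m_ke^{3d/2}$. Therefore $1\le(2+4\pi d)\,m_ke^{3d/2}$, which proves \eqref{edge}.

\medskip\noindent
\emph{Second case: $\alpha_0d\le k\le(1-\alpha_0)d$.} Proposition \ref{HL} bounds only a weighted sum of the $m_k$ from below. To isolate one index, we realize this bound by a random matrix that depends continuously on $\vt$, and we tune $\vt$ so that its $(k+1)$th eigenvalue nearly vanishes.

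Let $\cot\vt_0=4/\alpha_0$ and $\vt\in[\vt_0,\pi-\vt_0]$. Let $\eta>0$ be small. Below, constants $C$ and $C_0$ depend only on $\alpha_0$. Constants $C_\eta$ and $o_\eta$ depend only on $(\alpha_0,\eta)$, and $o_\eta\to0$ as $\eta\to0$.

a) A family of diffusions. Take $A=0$ and put $f_t(x):=f(x,(1-t)\be)$ and $\zeta_t:=(1-t)e^{i\vt}$. Then $\nabla f_t(x)=h^*(r_t(h(x)))$ and $Y=y_t(h(x))$, where
\[
r_t(\nu):=\frac{\nu+2(1-t)\cos\vt}{|\nu+\zeta_t|^2},\qquad y_t(\nu):=\frac{1-t}{|\nu+\zeta_t|^2}.
\]
For $t\le1-\eta$, the function $r_t$ and its derivatives in $\nu$ and $\vt$ are bounded by $C_\eta$. A Lipschitz function of a real variable acts on symmetric matrices with the same Lipschitz constant for $\|\cdot\|$. So $\nabla f_t$ is bounded, $C_\eta$-Lipschitz in $x$ and $C_\eta\sqrt d$-Lipschitz in $\vt$. Let $\beta$ be a Brownian motion in $\R^m$, the same for all $\vt$, and solve
\[
x_t^\vt=\beta_t+\int_0^t\nabla f_s(x_s^\vt)\,ds,\qquad0\le t\le1-\eta .
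\]
By Gronwall's lemma, $x^\vt:=x^\vt_{1-\eta}$ is $C_\eta\sqrt d$-Lipschitz in $\vt$.

For a path $(x_t)$ put $\Xi^2:=\int_0^{1-\eta}|\nabla_nf(x_t,(1-t)\be)-\be|^2dt$. By Girsanov's theorem, It\^o's formula and \eqref{key}, the law of $(x_t^\vt)$ has density
\[
\exp\big(f_{1-\eta}(x_{1-\eta})-f_0(0)+(1-\eta)d/2-\Xi^2/2\big)
\]
with respect to the Wiener measure. Here $f_0(0)=-d\vt\cot\vt$. Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $h(x)$, and let
\[
\Pi(x):=\prod_j|\nu_j+\eta e^{i\vt}|,\qquad\Omega(x):=\sum_j\arg(\nu_j+\eta e^{i\vt}).
\]
Then $e^{f_{1-\eta}}=\Pi\,e^{-\Omega\cot\vt}$. Hence, for every Borel set $\mathcal E\subset\R^m$, with $\Xi$ evaluated on $(x_t^\vt)$,
\begin{equation}\label{girsanov}
\E\big[(\Pi\,e^{-\Omega\cot\vt}\one_{\mathcal E})(\beta_{1-\eta})\big]\ge e^{-d/2-d\vt\cot\vt}\;\E\big[e^{\Xi^2/2}\one_{\mathcal E}(x^\vt)\big].
\end{equation}

b) Choice of $\vt$. We first read \eqref{girsanov} as an upper bound for $\PP(x^\vt\in\mathcal E)$. We have $\Pi\le\prod_j(1+|\nu_j|)\le\exp(2d+\|h(x)\|^2/8)$. By \eqref{tau}, $\E\,e^{\|H\|^2/4}=\prod_j(1-\tau_j/2)^{-1/2}\le e^{d/2}$. Thus $\E\,\Pi(\beta_{1-\eta})\le e^{3d}$. Since $|\Omega-d\vt|\le\pi d$, there is also a $C_0$ such that, for every $\vt$,
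\begin{equation}\label{bad}
\PP\big(\|h(x^\vt)\|^2>C_0d\ \text{ or }\ \Pi(x^\vt)<e^{-C_0d}\big)\le e^{-d}.
\end{equation}
Let $\chi(\vt):=\nu_{k+1}(x^\vt)+\eta\cos\vt$. If $\chi(\vt_0)\le0$, then $\Omega\ge\pi k/2$. If $\chi(\pi-\vt_0)\ge0$, then $\Omega\le\pi d-\pi(d-k)/2$. By \eqref{girsanov} and $\vt_0\cot\vt_0\le1$, each of these two events has probability at most
\[
\exp\Big(\frac d2+3d+d-\frac{\pi\alpha_0d}2\cot\vt_0\Big)\le e^{-d}.
\]
Outside them $\chi$ has a zero. Since $\chi$ is $C_\eta\sqrt d$-Lipschitz, we then have $|\chi|\le\eta$ on an interval of length $1/(C_\eta\sqrt d)$. By Fubini's theorem and \eqref{bad}, for large $d$ there is a deterministic $\vt$ such that
\begin{equation}\label{good}
\PP(x^\vt\in\mathcal E)\ge\frac1{C_\eta\sqrt d},\qquad
\mathcal E:=\big\{|\nu_{k+1}|\le2\eta,\ \|h(x)\|^2\le C_0d,\ \Pi\ge e^{-C_0d}\big\}.
\end{equation}
We keep this $\vt$ and this $\mathcal E$.

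c) From a small eigenvalue to the exact index. We claim that, for $x\in\mathcal E$,
\begin{equation}\label{local}
\int_{-3\delta}^{3\delta}\E D_k\big(h(x)+\mu I+\sqrt\eta\,H\big)\,d\mu\ \ge\ \frac{e^{-o_\eta d}}{C_\eta}\,\Pi(x),
\qquad|\Omega(x)-\pi k|\le o_\eta d,
\end{equation}
where $K:=\log(1/\eta)$ and $\delta:=\sqrt\eta/K$.

Let $M:=h(x)-\nu_{k+1}I$, with eigenvalues $\nu_j':=\nu_j-\nu_{k+1}$. Then $|\nu_j+\eta e^{i\vt}-\nu_j'|\le3\eta$. Let $N$ be the number of $j$ with $|\nu'_j|\le\eta^{1/4}$. On $\mathcal E$,
\[
-C_0d\le\log\Pi\le N\log(2\eta^{1/4})+(\sqrt{C_0}+1)d,
\]
so $N\le Cd/K$. For the other $j$, $\arg(\nu_j+\eta e^{i\vt})$ is within $C\eta^{3/4}$ of $\pi\one_{\{j\le k\}}$. This proves the second part of \eqref{local}.

For the first part, consider the entire functions
\[
P(\mu):=(-1)^k\det(M+\mu I),\qquad g(\mu):=e^{-d\mu^2/(2\eta)}\,\E\big(F_k(M+\sqrt\eta H)\,e^{\mu\tr H/\sqrt\eta}\big).
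\]
For real $\mu$ we have $g(\mu)=\E F_k(M+\mu I+\sqrt\eta H)$. Since $\nu'_{k+1}=0$, $F_k(M+\mu I)$ equals $0$ for $\mu<0$ and $P(\mu)$ for $\mu>0$. With $w(\mu):=\E D_k(M+\mu I+\sqrt\eta H)$, inequality \eqref{sandwich} gives
\begin{equation}\label{twosides}
|g|\le w\ \text{ on }(-2\delta,0),\qquad|g-P|\le w\ \text{ on }(0,2\delta).
\end{equation}
Next we bound $g$ on the half disc $\mathcal D:=\{|\mu|\le2\delta,\ \operatorname{Im}\mu\ge0\}$. For $\mu\in\mathcal D$ and $M':=M+(\operatorname{Re}\mu)I$, we have $|g(\mu)|\le e^{2d/K^2}\E|\det(M'+\sqrt\eta H)|$. The function
\[
\xi\mapsto\tfrac12\log\det\big((M'+\sqrt\eta\,h(\xi))^2+K^2\eta I\big)
\]
is $\sqrt d/(2K)$-Lipschitz. By concavity of $\log\det$ and $\E H^2=I$, its mean is at most $\frac12\log\det(M'^2+\eta I+K^2\eta I)$. Gaussian concentration therefore bounds $\log\E|\det(M'+\sqrt\eta H)|$ by this quantity plus $d/(8K^2)$. It follows that on $\mathcal D$ both $|g|$ and $|g-P|$ are at most
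\[
\mathcal M:=2e^{3d/K^2}\prod_j\big(|\nu'_j|+4K\sqrt\eta\big).
\]
Note that $\mathcal M\ge\Pi(x)$. Also $|P(i\delta)|\ge\prod_j\max(|\nu_j'|,\delta)$, so
\begin{equation}\label{ratio}
\log\frac{\mathcal M}{|P(i\delta)|}\le\log2+\frac{3d}{K^2}+N\log(5K^2)+4K\eta^{1/4}d\le\log2+o_\eta d .
\end{equation}
Seen from $i\delta$ in $\mathcal D$, the two intervals in \eqref{twosides} have the same harmonic measure $\gamma$, an absolute constant. On them the harmonic measure has density at most $1/(\pi\delta)$, by comparison with the half plane. Apply subharmonicity and Jensen's inequality to $\log|g|$ and to $\log|g-P|$. This gives
\[
|P(i\delta)|\le|g(i\delta)|+|(g-P)(i\delta)|\le2\Big(\frac1{\pi\gamma\delta}\int_{-2\delta}^{2\delta}w\Big)^{\gamma}\mathcal M^{1-\gamma}.
\]
With \eqref{ratio} we obtain $\int_{-2\delta}^{2\delta}w\ge e^{-o_\eta d}\mathcal M/C_\eta$. Since $|\nu_{k+1}|\le2\eta\le\delta$, this proves \eqref{local}.

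d) Conclusion. Take $x=\beta_{1-\eta}$ in \eqref{local} and average. For $H$ independent of $\beta$, the matrix $h(\beta_{1-\eta})+\sqrt\eta H$ has the law of $H$. By Lemma \ref{convex}b, the mean of the integral in \eqref{local} is at most $6\delta e^{6\delta d}m_k$. Using both parts of \eqref{local}, and then \eqref{girsanov}, we get
\begin{equation}\label{bulk}
m_k\ge\frac1{C_\eta}\exp\Big(-\frac d2+(\pi k-d\vt)\cot\vt-o_\eta d\Big)\,\E\big[e^{\Xi^2/2}\one_{\mathcal E}(x^\vt)\big].
\end{equation}
By \eqref{good} and \eqref{legendre}, $\Delta_{d,k}\ge-o_\eta-o(1)$, uniformly in $k$. Letting $d\to\infty$ and then $\eta\to0$ ends the proof of the lower bound.

\medskip\noindent
\emph{(i) implies (ii).} Let $\vt_1\in(0,\pi/2]$ satisfy $\sin^2\vt_1=\eps^{1/27}$, and let $\vt$ be the point of $[\vt_1,\pi-\vt_1]$ closest to $\psi(k/d)$. Then
\[
(\pi k/d-\vt)\cot\vt\le-\cos^2\vt\le-\cos^2\psi(k/d)+\eps^{1/27}.
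\]
Since $m_k\le e^{\pi k\cot\vt}Z_\vt(0)$, Proposition \ref{HL} and \eqref{scalar} give $\Delta_{d,k}\le4\eps^{1/27}+o(1)$ uniformly in $k$. Together with the lower bound this is (ii). Clearly (ii) implies (iii) and (iv).

\medskip\noindent
\emph{(iv) implies (i).} Suppose that $\eps\ge\eps_0>0$ along a subsequence. Choose $\alpha_0$ so that $k_d$ falls in the second case for large $d$. We show that $\Xi^2$ is of order $d$, which improves \eqref{bulk}.

For $t\le1/2$, the functions $r_t$, $y_t$ and their derivatives in $(t,\nu)$ up to order three are bounded by $C$. Write $O(\cdot)$ for matrix errors measured in the norm $(\E\|\cdot\|^2)^{1/2}$. We have $h(x_t^\vt)=O(\sqrt{td})$ and $|r_t(\nu)-2\cos\vt|\le C(|\nu|+t)$. Hence
\[
h(x_t^\vt)=h(\beta_t)+2t\cos\vt\,I+O(t^{3/2}\sqrt d).
\]
The non-commutative Khintchine inequality \cite{Buchholz} gives $\E\tr H^6\le15\tr(\sum_jA_j^2)^3=15d$. So Taylor's formula yields
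\[
y_t(h(x^\vt_t))=(1+c_0t)I+c_1h(\beta_t)+c_2h(\beta_t)^2+O(t^{3/2}\sqrt d),
\]
where $c_0$ is deterministic, $c_1=-2\cos\vt$ and $c_2=4\cos^2\vt-1$. Apply $h^*$ to the polynomial part. The variances of the coordinates add up to
\[
c_1^2\,t\sum_j\tau_j^2+2c_2^2\,t^2\sum_{j,l,p}(\tr A_jA_lA_p)^2 .
\]
Since the $A_j$ have rank one, the last sum equals $\sum_j\tau_j^3$. By \eqref{tau} and the Cauchy--Schwarz inequality this is at least $\eps^2d$. As $c_1^2+c_2^2\ge3/4$, we get
\[
\big(\E|\nabla_nf-\be|^2\big)^{1/2}\ge\big(\tfrac12t\eps_0-Ct^{3/2}\big)\sqrt d .
\]
Let $\Xi_0\le\Xi$ be defined like $\Xi$, with the integral restricted to $[0,1/2]$. Integrating over $t\le\eps_0^2/C$ gives $\E\,\Xi_0^2\ge\eps_0^8d/C$. By Gronwall's lemma, $\Xi_0$ is a $C$-Lipschitz function of the path $\beta$ for the uniform norm. Gaussian concentration then provides $c>0$, depending only on $(\alpha_0,\eps_0)$, such that $\PP(\Xi^2\le2cd)\le e^{-cd}$ for large $d$. This is negligible compared with \eqref{good}. So \eqref{bulk} gives $\Delta_{d,k_d}\ge c-o_\eta-o(1)$ along the subsequence. For small $\eta$ this contradicts (iv).

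\medskip\noindent
\emph{(iii) implies (i).} It is enough to prove that
\begin{equation}\label{strict}
\log m_0\ge-\tfrac32d+2^{-26}\eps^7d .
\end{equation}
For $0<t<1$ put $b:=1-t$, $W:=\sqrt t\,h(\xi)+bI$ and $G:=W^{-1}$. Let $\langle\cdot\rangle$ now be the expectation reweighted by
\[
\phi:=\det W\;e^{-b\tr G}\,\one_{\{W\succ0\}}.
\]
Integrate \eqref{sumrule} with $A=0$ and $n=\be$, and let $\vt\to0$. Then $e^f\to\phi$ with a polynomial domination, and $Y\to bG^2$ on $\{W\succ0\}$. We obtain $\E\phi\ge e^{-3d/2}$ and, by Fatou's lemma,
\begin{equation}\label{defect}
\log m_0+\frac32d\ \ge\ \frac12\int_{1/4}^{3/4}\sum_j\var\big(b\tr A_jG^2\big)\,dt .
\end{equation}
Here the variances are taken under $\langle\cdot\rangle$, and we use diagonal coordinates.

We bound these variances by the Cram\'er--Rao argument. Let $\mathcal V:=|\xi|^2/2-\log\phi$. The factor $e^{-b\tr G}$ allows integration by parts without boundary terms. For $z_j:=b\tr A_jG^2$ this gives
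\[
\langle\partial_jz_j\rangle^2\le\var(z_j)\,\langle(\partial_j\mathcal V)^2\rangle=\var(z_j)\,\langle\partial_j^2\mathcal V\rangle .
\]
With $q_j:=\langle\tr A_jGA_jG^2\rangle$ we have
\[
\langle\partial_jz_j\rangle=-2b\sqrt t\,q_j,\qquad\langle\partial_j^2\mathcal V\rangle=1+t\langle\tr A_jGA_jG\rangle+2bt\,q_j .
\]
In an eigenbasis of $W$, with eigenvalues $w_p$, the inequality of arithmetic and geometric means gives
\[
\tr A_jGA_jG^2\ge\sum_{p,l}(A_j)_{pl}^2(w_pw_l)^{-3/2}\ge\sum_{p,l}(A_j)_{pl}^2\Big(\frac{w_p+w_l}2\Big)^{-3}.
\]
The first inequality and $y\le1+y^{3/2}$ show that $\langle\tr A_jGA_jG\rangle\le\tau_j+q_j$. Hence, for $1/4\le t\le3/4$,
\begin{equation}\label{CR}
\var(z_j)\ge\frac{4b^2t\,q_j^2}{2(1+q_j)}\ge\frac3{32}\,\frac{q_j^2}{1+q_j}.
\end{equation}
The second inequality and Jensen's inequality show that $q_j\ge\tau_j/\bar w_j^{\,3}$, where $\bar w_j:=\langle\tr A_j^2W\rangle/\tau_j$.

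Now $\sum_j\tau_j\bar w_j=\langle\tr W\rangle$. Since $\phi\le e^{\tr W-d}$,
\[
e^{\langle\tr W\rangle}\le\langle e^{\tr W}\rangle\le e^{3d/2}\,\E\,e^{2\tr W-d}=e^{5d/2}.
\]
So $\sum_j\tau_j\bar w_j\le4d$. The indices with $\bar w_j>8/\eps$ therefore contribute at most $\eps d/2$ to $\sum_j\tau_j$, and hence to $\sum_j\tau_j^2=\eps d$. For the other indices $q_j\ge\tau_j(\eps/8)^3$. Summing \eqref{CR} over them gives $\sum_j\var(z_j)\ge\frac3{128}\,8^{-6}\eps^7d$. With \eqref{defect} this proves \eqref{strict}, and the theorem.
\end{proof}

\begin{remark}
Suppose that $R(X_d)\to R\in(0,\infty)$. Whatever the admissible fields, the mean number of critical points of each index grows exponentially when $V>1+\log R$. If moreover $\eps(X_d)\to0$, then for fixed $k$ it decays exponentially when $V<1+\log R$, so that the critical radius is exactly $eR$. In that case, uniformly in $k$,
\[
\frac{\E(\crit^k(T_d))}{\sum_j\E(\crit^j(T_d))}=\exp\big(-d\cos^2\psi(k/d)+o(d)\big).
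\]
By Lemma \ref{criterion}, this applies to all admissible fields with $\rho_4=o(d)$.
\end{remark}

\subsection{Local minima below a level}

For an admissible field, not necessarily in normal position, define
\[
\Gamma(u):=\inf_{\theta\ge0}\ \sup_{N}\Big\{\theta u+\frac{\theta^2}2+L_0\big(\theta\Lambda,S(N)\big)-\frac12\tr\big(NS(N)\big)\Big\}-\frac12\log\det(2\pi\Lambda),
\]
where $N$ ranges over the symmetric matrices with $S(N)\succ0$.

\begin{theorem}\label{level}
For every admissible field on $\R^d$, every $u\in\R$ and every Borel set with $0<|T|<\infty$,
\[
-4|u|-9\ \le\ \log\frac{\E(\crit^0_{u\downarrow}(T))}{|T|}-\Gamma(u)\ \le\ 4d\,\eps(X)^{1/27}.
\]
In particular, at levels $u=v\sqrt d$ with $v$ bounded, the error is $o(d)$ when $\eps(X_d)\to0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{level}]
Replacing $X(t)$ by $X(Pt)$ adds $\log|\det P|$ to both terms of the difference, so we may assume normal position. Projecting $n$ on the range of $h^*$ preserves $h(n)$ and does not increase $|n|$. So we may take $n=h^*(N)$ in the definition of $\Phi_0$, and
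\[
\Gamma_0:=\Gamma(u)+\tfrac12\log\det(2\pi\Lambda)=\inf_{\theta\ge0}\big\{\theta u+\theta^2/2+\Phi_0(\theta\Lambda)\big\}.
\]
By Proposition \ref{KR} we must compare $\Gamma_0$ with the logarithm of $m_0(u):=\E(D_0(H)\one_{\{X(0)<u\}})$. Since $\E(X(0)H)=-\Lambda$, a Gaussian shift gives
\[
J(\theta):=\log\E\big(D_0(H)e^{-\theta X(0)}\big)=\theta^2/2+\log Z_0(\theta\Lambda).
\]
The upper bound follows from $m_0(u)\le e^{\theta u+J(\theta)}$ and Proposition \ref{HL}.

The function $D_0$ is log-concave, and non-decreasing for the order $\preceq$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $Z_0$ has both properties. Thus $J''\le1$ and $J'(\theta)\ge\theta$. Under the law reweighted by $D_0(H)e^{-\theta X(0)}$, the variable $X(0)$ has mean $-J'(\theta)$ and variance $J''(\theta)$.

If $-J'(0)\le u-2$, take $\theta=0$. Otherwise take $\theta\in(0,2-u]$ such that $-J'(\theta)=u-2$. In both cases Chebyshev's inequality gives $m_0(u)\ge\frac34e^{J(\theta)+\theta(u-4)}$. By Proposition \ref{HL}, $J(\theta)+\theta u\ge\Gamma_0$. Since $\theta\le2+|u|$, the lower bound follows.
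\end{proof}

\subsection{Example: isotropic, tensor and additive Mat\'ern fields}

Suppose first that $\Lambda=\lambda_2I$ and $S(I)=d\sigma^2\lambda_2^2I$. Then $\sigma\ge1$ and $R=1/(\sigma\sqrt{\lambda_2})$, and in normal position $\Lambda=I/(\sigma\sqrt d)$. Assume that $\eps\to0$. For $u=v\sqrt d$ with $v$ fixed, Theorem \ref{level} and \eqref{scalar} give
\begin{equation}\label{three}
\frac1d\log\E(\crit^0_{u\downarrow}(T_d))=V-\log R+o(1)+
\begin{cases}
-1&\text{if }v\ge-\frac2\sigma,\\[4pt]
-1-\dfrac{(v+2/\sigma)^2}{2(1-\sigma^{-2})}&\text{if }-\sigma-\frac1\sigma<v<-\frac2\sigma,\\[10pt]
\log\dfrac{t_v}\sigma-\dfrac{t_v^2+1}2&\text{if }v\le-\sigma-\frac1\sigma,
\end{cases}
\end{equation}
where $t_v:=(|v|+\sqrt{v^2-4})/2$.

Let now $\mathbf c$ be the Mat\'ern correlation function with smoothness $\nu>2$ and range $\ell$. As recalled in \cite{AD}, its spectral moments are
\[
\lambda_2=\frac{\nu}{(\nu-1)\ell^2},\qquad\lambda_4=\frac{3\nu^2}{(\nu-1)(\nu-2)\ell^4}.
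\]
We compare three usual ways of building a field on $\R^d$ from it.

\emph{The isotropic covariance $\mathbf c(|t|)$.} Here $S(M)=\frac{\lambda_4}3((\tr M)I+2M)$, so $\eps=3/(d+2)$ and $\sigma^2\to\lambda_4/(3\lambda_2^2)$. Theorem \ref{main} gives back the complexity $\Theta^\star(V)$ of \cite{AD}, and \eqref{three} gives back $\Theta_0^\star(V,v)$. The two levels of \cite{AD} are the limits of $E_{\star\star}=-2/\sigma$ and $E_\star=-\sigma-1/\sigma$.

\emph{The tensor covariance $\prod_i\mathbf c(|t_i|)$.} This field is not isotropic. The operator $S$ has the eigenvalue $(d-1)\lambda_2^2+\lambda_4$ on $I$, the eigenvalue $\lambda_4-\lambda_2^2$ on traceless diagonal matrices, and the eigenvalue $2\lambda_2^2$ on matrices with zero diagonal. Hence $\eps\sim3/d$, $\sigma\to1$ and $R\to\lambda_2^{-1/2}$. The index profile is the universal one, and the middle branch of \eqref{three} disappears. The complexity does not depend on $\lambda_4$ and is that of the Bargmann--Fock field with the same $\lambda_2$. For $\nu=4$ and $\ell=1$, the critical value $1+\log R$ of $V$ is about $0.86$, against $0.65$ in the isotropic case.

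\emph{The additive covariance $\frac1d\sum_i\mathbf c(|t_i|)$.} In normal position the Hessian is diagonal, with independent standard Gaussian entries. So $\eps=1$ and $m_k=\binom dk(2\pi)^{-d/2}$. The proportion of local minima is $2^{-d}$, and $\Delta_{d,0}\to\frac32-\frac12\log(2\pi)\simeq0.58$. Here $\rho_4=d\lambda_4/\lambda_2^2$, so the sufficient condition $\rho_4=o(d)$ cannot be relaxed to $\rho_4=O(d)$.

\end{document}
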